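\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\trivlist\item[]\emph{Proof}:}
{\unskip\nobreak\hskip 1em plus 1fil\nobreak$\Box$
\parfillskip=0pt
\endtrivlist}

\begin{document}

\title{Adaptive Prefix Coding in Constant Time\\ and Optimal Sublinear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adaptive prefix coding when the alphabet size $\sigma$ is too large
to keep a counter for every character. For any constant $\lambda>1$ we give a
deterministic word-RAM algorithm that uses $O(\sigma^{1/\lambda})$ bits of
memory, encodes and decodes each character in $O(1)$ worst-case time, and stores
a string $s$ of length $n$ in at most $\lambda nH(s)+n+O(\sigma^{1/\lambda})$
bits. This improves the time, the memory and the encoding length obtained by
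Gagie, Karpinski and Nekrich, and solves their open problem. The term $n$ is
optimal for prefix codes, and the memory and the last term are optimal up to
constant factors.

We also show that only rare characters need to pay the factor $\lambda$. With
$O(\log\sigma)$ random bits and the same time and memory, the codewords of a
character that occurs $f$ times have expected average length at most
$\max\{1+(1+\eps)\log(1/p),\ \log\sigma-p\sigma^{1/\lambda}+O(1)\}$, where
$p=f/(n+\Theta(\sigma^{1/\lambda}))$ and $\eps>0$ is any constant.
\end{abstract}

\section{Introduction} \label{sec:intro}

We describe an adaptive prefix coder that spends constant time on each
character and keeps far less than one bit of memory per character of the
alphabet. Such a coder is of interest when the characters are Unicode code
points, words or other long tokens, and a table indexed by the alphabet does not
fit in the available fast memory.

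An adaptive prefix coder reads a string $s=s[1..n]$ once. Before it sees
$s[i+1]$, it must write the codeword of $s[i]$ in a prefix code determined by
$s[1..i-1]$. Throughout, $\sigma\ge2$ is the size of the alphabet, $f_a$ is the
number of occurrences of the character $a$ in $s$, logarithms are binary, and
$H=H(s)=\sum_a (f_a/n)\log(n/f_a)$ is the empirical entropy. The problem is well
understood when memory at least linear in $\sigma$ is available. The adaptive
Huffman coders of Knuth~\cite{Knu85} and Vitter~\cite{Vit87} take time
proportional to the length of the encoding. For $\sigma$ sufficiently smaller
than $n$, adaptive Shannon coding~\cite{Gag07,KN09} produces $(H+1)n+o(n)$ bits.
Gagie and Nekrich~\cite{GN09} obtained this length with $O(1)$ worst-case time
per character; see~\cite{Gag22} for a simpler method with amortized bounds.

Less memory means worse compression. Fix a constant $\lambda>1$ and write
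\[M=\sigma^{1/\lambda}\,.\]
Gagie and Manzini~\cite{GM07} (see also~\cite[Chapter~5]{Gag09}) proved that a
one-pass encoder with $O(M/\sigma^{\eps})$ bits of memory cannot guarantee
$\lambda nH+o(n\log\sigma)+g$ bits, for any $g$ independent of $n$. They also
gave an encoder with $O(M\log^2\sigma)$ bits of memory that writes
$(\lambda H+\eps)n+O(M\log\sigma)$ bits. It buffers its input and uses
arithmetic coding, so it is not a prefix coder. Gagie, Karpinski and
Nekrich~\cite{GKN09} gave an adaptive prefix coder with $O(M\sigma^{\eps})$ bits
of memory, $O(\log\log\sigma)$ worst-case time per character, and a stated
encoding length of
\[\lambda nH+(\lambda\ln2+2+\eps)n+O(M\log^2\sigma)\]
bits. Their randomized variant needs $O(M\log^2\sigma)$ bits and $O(n\log H)$
expected time. They asked whether $O(n)$ time is possible within their space
bound. We know of no later published improvement for adaptive prefix coding in
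sublinear space. The closest later result is static: a fixed code whose expected
length is within a factor $\lambda$ of optimal can be stored in $O(M\log\sigma)$
bits with constant-time encoding and decoding~\cite{GNNO15}.

Our coder is deterministic, uses $O(M)$ bits and $O(1)$ worst-case time per
character on a word RAM, and writes at most
\[\lambda nH+n+O(M)\]
bits. This follows from a finer bound that holds for each character separately.
Let $p=f_a/(n+\Theta(M))$. For any constant $\eps>0$, the average codeword
length of $a$ is at most
\[\max\Bigl\{1+(1+\eps)\log\frac1p\,,\ \
\log\sigma-\frac1\eps\log(1+Mp)+O(1)\Bigr\}\,.\]
If the alphabet is first permuted using $O(\log\sigma)$ random bits, then in
expectation the saving $\frac1\eps\log(1+Mp)$ can be replaced by $Mp$. Thus the
factor $\lambda$ drops to $1+\eps$ as soon as $p$ exceeds a constant times
$(\log\sigma)/M$, although the memory has room for only $O(M/\log\sigma)$
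characters. For $1+\eps<\lambda$ we show that a saving growing faster than
linearly in $Mp$ is impossible. All hidden constants depend on $\lambda$ and
$\eps$. They are large, and we make no claim of practicality.

As in~\cite{GKN09}, we use escape codewords and treat frequent and rare
characters differently. Frequent characters are handled by two known tools: a
Shannon code for exponentially decaying weights (cf.~\cite{HV92,Mat15}), and
coding the distance to the previous occurrence~\cite{Eli87}
(cf.~\cite{BSTW86}). The difficulty lies with characters whose frequency is not
much above $1/M$. We have no room for their names, and still less for a
deterministic constant-time dictionary of them. We store only prefixes of these
characters, in a trie of constant height. Its nodes increase their degree with
use, in the spirit of level-compressed tries~\cite{AN93}. Each node also holds a
small binary tree, packed into a few words, that grows like an LZ78
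dictionary~\cite{ZL78}. If a character passes through a quiet node, the small
tree there learns its bits quickly. If it passes only through busy nodes, these
have large degrees, so the path itself determines many of its bits.

Section~\ref{sec:prelim} collects the data structures we need, and
Section~\ref{sec:adaptive} describes the coder. In Section~\ref{sec:analysis} we
bound the encoding length and then prove the lower bounds, which are a
quantitative form of the argument of~\cite{GM07}.

\section{Preliminaries} \label{sec:prelim}

A character is a string of $b=\lceil\log\sigma\rceil$ bits. We work on a RAM
with $\Theta(b)$-bit words and the usual arithmetic and bit operations. Writing
$O(b)$ bits of the encoding, or inspecting its next $O(b)$ bits, takes constant
time. The algorithm is given a constant number of integer parameters that depend
on $\sigma$. It does not know $n$, and $n$ need not fit in a word. Our memory
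bounds include all lookup tables. We write $x^+=\max(x,0)$, and $[E]$ is $1$ if
$E$ holds and $0$ otherwise.

The first lemma is folklore and is also used in~\cite{GKN09}.

\begin{lemma} \label{lem:dict}
Let $h=\Omega(b)$ be a positive integer. A set of at most $D$ characters, each
with an $O(b)$-bit record, can be kept in $O(D2^h)$ words so that searches,
insertions and deletions take $O(1)$ worst-case time. Initialization takes
$O(D2^h)$ time.
\end{lemma}
\begin{proof}
Use a trie of degree $2^h$. It has height $\lceil b/h\rceil=O(1)$ and $O(D)$
nodes. Each node counts its children and is put on a free list when the count
reaches zero. All its pointers are then null, so it can be reused at once.
\end{proof}

A \emph{bush} is a binary tree with $O(b)$ nodes in which every internal node
has two children. Left edges are labelled $0$ and right edges $1$. The
\emph{rank} of a leaf is the number of leaves to its left.

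\begin{lemma} \label{lem:bush}
Let $\gamma>0$ be a constant. With shared tables that occupy $O(\sigma^\gamma)$
words and are built in $O(\sigma^\gamma)$ time, a bush can be stored in $O(1)$
words so that each of the following takes $O(1)$ time:
\begin{itemize}
\item follow a given bit string from the root to a leaf, and return the depth
and rank of that leaf;
\item split the leaf so found, that is, give it two children;
\item given a rank, return the bit string that leads to the leaf of that rank.
\end{itemize}
\end{lemma}
\begin{proof}
List the nodes in preorder, writing $1$ for an internal node and $0$ for a leaf.
To follow a string, scan the list from the left with a counter $c$ of subtrees
to be skipped, initially $0$. While $c>0$, a $1$ increments $c$ and a $0$
decrements it. When $c=0$, a $1$ consumes the next bit of the string and sets
$c$ to that bit, and a $0$ is the desired leaf. Further counters give its
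position, depth and rank. A split replaces this $0$ by $100$, using shifts.

Given a rank, find the leaf by counting zeros. Then scan leftwards, starting
just before the leaf, with a counter $c$ that is initially $0$. This counter is
the number of complete subtrees passed since the last ancestor of the leaf. A
$0$ increments $c$. A $1$ decrements $c$ if $c\ge2$. Otherwise this $1$ is the
next ancestor; we prepend the bit $c$ to the answer and set $c=0$.

Each scan has $O(b)$ steps and $O(1)$ counters of value $O(b)$. A step reads one
bit of the list and reads or writes at most one other bit. We can therefore
tabulate the effect of $k=\lceil\gamma b/4\rceil$ consecutive steps in
$2^{2k}b^{O(1)}=O(\sigma^\gamma)$ time and space. A scan then takes
$O(b/k)=O(1)$ lookups.
\end{proof}

The randomized variant uses multiplicative hashing, as analyzed by
Dietzfelbinger, Hagerup, Katajainen and Penttonen~\cite{DHKP97}.

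\begin{lemma} \label{lem:hash}
Let $\alpha$ be a uniformly random odd integer in $[1,2^b)$, and let $\pi$ be
the permutation $a\mapsto\alpha a\bmod 2^b$ of the $b$-bit strings. For
$a\ne a'$ and $1\le k\le b$, the probability that $\pi(a)$ and $\pi(a')$ agree
in their $k$ leading bits is at most $2/2^k$.
\end{lemma}

Finally, Elias's delta code~\cite{Eli75} is a prefix code for the positive
integers in which $g$ has length at most $\log g+2\log(1+\log g)+1$.

\section{Adaptive coding} \label{sec:adaptive}

The coder has up to three ways to describe $s[i]$: by a codeword based on a
window of constant length, by the distance to its previous occurrence, or by a
prefix stored in a trie. It writes the shortest of these. Every character is
passed to all three structures, whichever description is written.

\paragraph{Parameters.}
Fix $\lambda>1$ and $0<\eps\le\min(\lambda-1,1/\lambda)$. We choose the following
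constants, in this order.
\begin{itemize}
\item $\mu=1+\eps/2$, $\beta=(1+1/\mu)/2$ and $r=\lceil2/\eps\rceil$. Note that
$1/\mu<\beta<1$.
\item $\delta$ is a power of two with $\delta\le(1-1/\mu)/5$, and
$\kappa=r+5+\log(2/\delta)$.
\item $A\ge1$ is such that
\begin{equation} \label{eq:A}
\bigl(2g(1+\log g)^2/\delta\bigr)^{1/\mu}\le\delta g+A
\quad\mbox{for all } g\ge1\,.
\end{equation}
It exists because $\mu>1$.
\item $\eta=\delta/(4A)$, and $W$ is an integer with $(1-\eta)^W\le\eta$.
\item With $P(x)=(x+1)^{r+1}2^{x/r}$, the constant $Z$ is such that
\begin{equation} \label{eq:Z}
\sum_{x=0}^{X-1}P(x)\le Z\,(2^{\eps X}-1)
\quad\mbox{for all integers } X\ge0\,.
\end{equation}
It exists because the sum is at most $X^{r+2}2^{\eps X/2}$.
\item $u_0$ is a positive integer so large that, for every integer $u\ge u_0$,
the numbers $\ell=2^u$ and $D=2^{\lfloor\beta u\rfloor}$ satisfy
\begin{gather}
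2^\kappa\ell^{1/\mu}\le\delta D\,,\qquad
2\lambda u\,\ell^{1/\mu}\le\eps D\,,\qquad
\frac{1+\ln(1/\eta)}{\eta}\le\ell\,, \label{eq:freq}\\
\kappa+Z\le\eps u/12\,,\qquad 40\lambda u\le\eps\ell\,. \label{eq:rare}
\end{gather}
\end{itemize}
Now set $u=\lceil b/\lambda\rceil+u_0$, with $\ell$ and $D$ as above. Then
\begin{equation} \label{eq:ell}
2^{u_0}M\le\ell\le2^{u_0+2}M \qquad\mbox{and}\qquad b\le\lambda(u-u_0)\,.
\end{equation}
Let $B=2^v$ be the least power of two that is at least $2b$, let $R=\ell/B$, and
let $\Delta=(b-u)^+$. Since $B<4\lambda u$, (\ref{eq:rare}) gives $u>v$.

\paragraph{The window code.}
At position $i$, a character $a$ has weight
\[q_i(a)=\sum_{j=1}^{\min(W,i-1)}\eta(1-\eta)^{j-1}\,[\,s[i-j]=a\,]\,.\]
The weights sum to at most $1$. By Kraft's inequality there is a prefix code
with a codeword of length $\lceil\log(1/((1-\delta)q_i(a)))\rceil$ for every
character of positive weight, and two escape codewords of length
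$\log(2/\delta)$. These lengths depend only on which of the last $\min(W,i-1)$
characters are equal to each other. There are $O(1)$ such patterns, so a code
for each of them can be built into the program. Storing the last $W$ characters
is then enough to encode and decode in $O(1)$ time.

\paragraph{The gap code.}
Let $g_i$ be the distance from position $i$ to the previous occurrence of
$s[i]$, or $\infty$ if there is none. If $g_i\le D$, then $s[i]$ can be written
as the first escape codeword followed by the delta code of $g_i$.

We keep the last $D$ characters in a circular buffer. A dictionary maps each of
them to the slot of its latest occurrence, and a character is deleted from the
dictionary when that occurrence leaves the buffer. By Lemma~\ref{lem:dict} with
$h=\lceil(1-\beta)u/2\rceil$, this takes $O(\ell^{(1+\beta)/2})$ words. Delta
codes of integers up to $D$ are written and read in $O(1)$ time using tables
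with $O(Du^2)$ entries.

\paragraph{The trie code.}
We cut $s$ into \emph{blocks} of $\ell$ characters, the last possibly shorter,
and start a new trie for each block. Here we regard every character as padded on
the right with as many zeros as needed.

The trie has levels $0,\ldots,r$. Each node has a \emph{label}, which is a bit
string, a counter of the updates it has received, and a bush. Level $0$ consists
of $R$ \emph{roots}, labelled with the strings of length $u-v$. The updates of a
node are grouped into \emph{rounds} of $B$ updates, numbered $1,2,\ldots$; a
round begins as soon as the previous one is complete. At the beginning of each
round the node's bush is reset to the complete binary tree of height $v$. A bush
therefore has at most $2B$ leaves.

During rounds $2^t,\ldots,2^{t+1}-1$ we say that the node has \emph{stride} $t$.
A node of stride $0$, or on level $r$, has no children. When any other node
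reaches a stride $t\ge1$, it abandons its old children, if any, and receives an
array of $2^t$ new children on the next level. Their labels are its own label
followed by each of the $t$-bit strings, and their counters are zero.

The \emph{walk} of a character $a$ starts at the root whose label is a prefix of
$a$. It repeatedly moves to the child whose label is a prefix of $a$, until it
reaches a node with no children. At each node of the walk, we follow the bits of
$a$ that come after the label down the bush to a leaf. The label and the path in
the bush together form a prefix of $a$ of length at least $u$. Take the longest
of these prefixes, and let its length be $u+x$. We call $x\ge0$ the \emph{gain}
of this occurrence of $a$. Its trie description consists of
\begin{itemize}
\item the second escape codeword;
\item the address of the node that supplied the prefix, in $u-v+r+4$ bits (we
show below that this is enough);
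\item the rank of the leaf in that node's bush, in $v+1$ bits;
\item the remaining $(\Delta-x)^+$ bits of $a$.
\end{itemize}
From the address and the rank, the decoder recovers the prefix by
Lemma~\ref{lem:bush}. It then knows how many bits remain, so the description is
self-delimiting.

The occurrence is a \emph{miss} if $x<\Delta$. After a miss, every node of the
walk receives an \emph{update}: we split the leaf reached in its bush and
increment its counter. This may begin a new round or a new stride. An occurrence
that is not a miss leaves the trie unchanged.

To avoid initializing a large array in one step, we prepare arrays in advance. A
node on a level below $r$ reserves its array for stride $t+1$ at its first
update with stride $t$, and initializes one entry per update. Stride $t$ lasts
for $B2^t\ge2^{t+1}$ updates, so the array is ready in time. Arrays are taken
consecutively from a pool, which is released as a whole at the end of the block.
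The roots for the next block are prepared in a second array, one per character.

It remains to count the nodes. Suppose a node has received $c\ge1$ updates. The
last of them was in round $j=\lceil c/B\rceil$, with stride
$t=\lfloor\log j\rfloor$. The number of children it has reserved is at most
\[2+4+\cdots+2^{t+1}\le4j-2\le4c/B+2\,.\]
The nodes of one level receive at most $\ell$ updates in a block. So the number
$N_k$ of nodes reserved on level $k$, abandoned ones included, satisfies $N_0=R$
and $N_{k+1}\le2N_k+4R$. Hence $N_k\le(5\cdot2^k-4)R$. With the second array of
roots, there are fewer than $2^{r+4}R=2^{u-v+r+4}$ nodes. Strides are $O(u)$ and
the height is constant, so labels have $O(b)$ bits and a node fits in $O(1)$
words. The trie thus occupies $O(R)=O(M/b)$ words.

\paragraph{The complete coder.}
Let $L_i$ be the length of the shortest available description of $s[i]$, with
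ties broken in a fixed way, and let $x_i$ be the gain of $s[i]$. The trie
description is always available, so
\begin{equation} \label{eq:trie}
L_i\le u+\kappa+(\Delta-x_i)^+\,.
\end{equation}
Given $s[1..i-1]$, the descriptions form a prefix-free set and each of them
determines one character. We therefore have an adaptive prefix code. After
recovering $s[i]$, the decoder performs the same updates as the encoder.

A walk has at most $r+1$ nodes, and we spend $O(1)$ time at each by
Lemma~\ref{lem:bush}, used with $\gamma=1/(2\lambda)$. The tables, the
dictionary and the first array of roots take $O(M/b)$ words and are set up in
$O(M/b)$ time.

In the \emph{randomized variant}, the encoder draws $\alpha$ as in
Lemma~\ref{lem:hash}, writes it as a $b$-bit header, and applies $\pi$ to each
character before coding it. The decoder computes $\alpha^{-1}\bmod2^b$ during
its set-up, in $O(b)$ time, and undoes $\pi$ with one multiplication per
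character. We have shown the following.

\begin{lemma} \label{lem:time}
Both variants of the coder use $O(M)$ bits of memory. After a set-up that takes
$O(M/\log\sigma)$ time and does not depend on $s$, they encode and decode each
character in $O(1)$ worst-case time.
\end{lemma}

\section{Analysis} \label{sec:analysis}

For a character $a$ that occurs in $s$, define
\[p_a=\frac{f_a}{n+\ell}\qquad\mbox{and}\qquad
\bar L_a=\frac1{f_a}\sum_{i:\,s[i]=a}L_i\,,\]
and recall that $\ell=\Theta(M)$. Our main result is the following.

\begin{theorem} \label{thm:main}
Let $\lambda>1$ and $\eps>0$ be constants and let $M=\sigma^{1/\lambda}$. There
is a deterministic adaptive prefix coder that uses $O(M)$ bits of memory and,
after $O(M/\log\sigma)$ set-up time, encodes and decodes each character in
$O(1)$ worst-case time. For every string $s$,
\begin{itemize}
\item[(a)] the encoding has at most $\lambda nH(s)+n+O(M)$ bits;
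\item[(b)] every character $a$ of $s$ satisfies
\[\bar L_a\le\max\Bigl\{1+(1+\eps)\log\frac1{p_a}\,,\ \
\log\sigma-\frac1\eps\log(1+Mp_a)+O(1)\Bigr\}\,.\]
\end{itemize}
The randomized variant uses $O(\log\sigma)$ random bits and has all of these
properties for every value of those bits. In addition, for every fixed $s$,
\begin{itemize}
\item[(c)] every character $a$ of $s$ satisfies
\[\mathbb{E}\,\bar L_a\le\max\Bigl\{1+(1+\eps)\log\frac1{p_a}\,,\ \
\log\sigma-Mp_a+O(1)\Bigr\}\,.\]
\end{itemize}
\end{theorem}

Decreasing $\eps$ only strengthens the theorem, so the restriction on $\eps$ in
Section~\ref{sec:adaptive} loses nothing. The proof uses two lemmas. The first
deals with frequent characters.

\begin{lemma} \label{lem:frequent}
If $p_a\ge\ell^{-1/\mu}$, then $\bar L_a\le1+(1+\eps)\log(1/p_a)$.
\end{lemma}
\begin{proof}
Write $f=f_a$ and $p=p_a$, and let $I$ be the set of positions of $a$. We attach
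to each $i\in I$ two numbers $G_i,\bar g_i\ge1$, each of which has average at
most $1/p$ over $I$. We then bound $L_i$ in terms of a convex combination of
them.

Let $\bar g_i=\min(g_i,D+1)$. The finite gaps sum to at most $n-1$, so
\begin{equation} \label{eq:sumg}
\sum_{i\in I}\bar g_i\le n+D\le n+\ell\,.
\end{equation}
Next let $y_0=0$ and $y_i=(1-\eta)y_{i-1}+\eta\,[i\in I]$, so that $y_i\le1$.
For $i\in I$ let $G_i=1/y_i$. Let $i_0=\min I$ and $i_1=\max I$. For
$i_0<i\le i_1$, the inequality $\rho\ge1+\ln\rho$ with $\rho=y_{i-1}/y_i$ gives
\[\frac{\eta\,[i\in I]}{y_i}=1-(1-\eta)\frac{y_{i-1}}{y_i}
\le\eta+(1-\eta)\ln\frac{y_i}{y_{i-1}}\,.\]
We sum over these $i$, divide by $\eta$, and add $G_{i_0}$. Since
$y_{i_0}=\eta$, we get from~(\ref{eq:freq}) that
\begin{equation} \label{eq:sumG}
\sum_{i\in I}G_i\le n+\frac{1+\ln(1/\eta)}{\eta}\le n+\ell\,.
\end{equation}
(A similar telescoping sum is used to analyze Soft-Bayes~\cite{OLL17}.)

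Call $i\in I$ \emph{far} if $g_i>D$. Put $L'_i=L_i-\Delta$ if $i$ is far and
$L'_i=L_i$ otherwise, and let $z_i=2^{(L'_i-1)/\mu}$. We claim that
\begin{equation} \label{eq:point}
z_i\le(1-\delta)G_i+\delta\bar g_i\qquad\mbox{for all } i\in I\,.
\end{equation}

If $i$ is far, then $L'_i\le u+\kappa$ by~(\ref{eq:trie}). So
$z_i\le2^\kappa\ell^{1/\mu}\le\delta D\le\delta\bar g_i$ by~(\ref{eq:freq}).

If $i$ is not far and $G_i>2A$, then the gap code gives
\[L_i-1\le\log(2/\delta)+\log g_i+2\log(1+\log g_i)\,.\]
By~(\ref{eq:A}), $z_i\le\delta g_i+A\le\delta\bar g_i+(1-\delta)G_i$.

Finally, suppose $i$ is not far and $G_i\le2A$. If $L_i=1$, then $z_i=1$
and~(\ref{eq:point}) holds. So assume that $\xi=2^{L_i-1}$ is at least $2$. We
have
\[y_i\le\eta+y_{i-1}\le\eta+q_i(a)+(1-\eta)^W\le q_i(a)+2\eta\,,\]
and $2\eta=\delta/(2A)\le\delta y_i$. Hence $q_i(a)\ge(1-\delta)y_i>0$. The
window code is therefore available, and it gives $\xi\le G_i/(1-\delta)^2$.
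Using $\xi\le2(\xi-1)$, we obtain
\[G_i-1\ge(\xi-1)-2\delta\xi\ge(1-4\delta)(\xi-1)\,.\]
By Bernoulli's inequality and the choice of $\delta$,
\[z_i-1=\xi^{1/\mu}-1\le\frac{\xi-1}{\mu}\le(1-5\delta)(\xi-1)
\le(1-\delta)(G_i-1)\,.\]
As $\bar g_i\ge1$, this completes the proof of~(\ref{eq:point}).

By~(\ref{eq:sumg}), (\ref{eq:sumG}) and~(\ref{eq:point}), the average of $z_i$
over $I$ is at most $1/p$. By Jensen's inequality, the average of $L'_i$ is at
most $1+\mu\log(1/p)$.

It remains to add back $\Delta$ bits for each far position. Every far position
other than $i_0$ directly follows $D$ positions outside $I$. So the number of far
positions is at most
\[1+\frac{n-f}{D}\le\frac{n+\ell-f}{D}=\frac{f(1-p)}{pD}
\le\frac{f\,\ell^{1/\mu}}{D}\log\frac1p\,.\]
Since $\Delta\le\lambda u$, (\ref{eq:freq}) shows that these positions add at
most $(\eps/2)\log(1/p)$ to the average. The lemma follows because
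$\mu+\eps/2=1+\eps$.
\end{proof}

The second lemma says that a character cannot have small gain many times in one
block, whatever the other characters in the block are.

\begin{lemma} \label{lem:gain}
Fix a character $a$, a block, and an integer $x$ with $0\le x<\Delta$. At most
$P(x)=(x+1)^{r+1}2^{x/r}$ occurrences of $a$ in the block have gain at most $x$.
In the randomized variant, the expected number of such occurrences is also at
most $5(x+1)$.
\end{lemma}
\begin{proof}
Call these occurrences \emph{poor}. A poor occurrence is a miss, so it updates
every node on its walk. Suppose a node has been updated $c$ times by $a$ in its
current round. Each of these updates split the leaf reached by $a$, so $a$ now
reaches depth at least $v+c$ in the bush. Labels have length at least $u-v$, so
an occurrence of $a$ whose walk contains this node now has gain at least $c$.
Consequently:
\begin{itemize}
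\item[$(*)$] in one round, a node is updated by at most $x+1$ poor occurrences
of $a$, and by at most $\Delta$ occurrences of $a$ altogether.
\end{itemize}

Consider a poor occurrence with walk $\nu_0,\ldots,\nu_k$, where $k\le r$. Its
\emph{signature} is $(t_0,\ldots,t_{r-1})$, where $t_j\ge1$ is the stride of
$\nu_j$ for $j<k$, and $t_j=0$ for $j\ge k$. The label of $\nu_k$ has length
$u-v+\sum_jt_j$, and every leaf of its bush has depth at least $v$. Hence
$\sum_jt_j\le x$, and there are at most $(x+1)^r$ signatures.

Fix a signature. A node has at most one array of children for each stride, so
all poor occurrences with this signature have the same walk. If $k<r$, then
$\nu_k$ has stride $0=t_k$, and we put $j=k$. If $k=r$, we choose $j<r$ with
$t_j$ smallest. In both cases $t_j\le x/r$, and all poor occurrences with this
signature update $\nu_j$ while it has stride $t_j$. That stride lasts for
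$2^{t_j}$ rounds. By $(*)$ there are at most $(x+1)2^{x/r}$ such occurrences.
Summing over the signatures gives the bound $P(x)$.

In the randomized variant, consider the root of $\pi(a)$. Let $Y$ be the number
of positions in the block that hold a character $a'\ne a$ such that $\pi(a')$
has the same root. Since $\Delta>0$ we have $1\le u-v\le b$, so
Lemma~\ref{lem:hash} gives $\mathbb{E}\,Y\le2\ell/R=2B$. By $(*)$ and
$\Delta\le B/2$, each complete round of this root contains at least $B/2$ updates
by other characters. The root therefore begins at most $1+2Y/B$ rounds, which is
at most $5$ in expectation. Every poor occurrence updates this root, and by
$(*)$ each round contains at most $x+1$ of them.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
Time and memory are given by Lemma~\ref{lem:time}. Fix a character $a$ and write
$p=p_a$ and $\tau=p\ell$. If $p\ge\ell^{-1/\mu}$, then (b) and (c) follow from
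Lemma~\ref{lem:frequent}. So assume $p<\ell^{-1/\mu}$. Then
\begin{equation} \label{eq:first}
(1+\eps)\log\frac1p\ \ge\ \frac{1+\eps}{1+\eps/2}\,u\ \ge\ u+\frac{\eps u}3
\ \ge\ u+\kappa+Z+\frac{\eps u}4\,,
\end{equation}
where the last step uses~(\ref{eq:rare}). Let $F_x$ be the fraction of the
occurrences of $a$ in $s$ that have gain at most $x$. Since
$(\Delta-x_i)^+=\sum_{x=0}^{\Delta-1}[x_i\le x]$, (\ref{eq:trie}) gives
\begin{equation} \label{eq:layer}
\bar L_a\le u+\kappa+\sum_{x=0}^{\Delta-1}F_x\,.
\end{equation}
There are at most $(n+\ell)/\ell=f_a/\tau$ blocks. By Lemma~\ref{lem:gain}, for
$x<\Delta$ we have $F_x\le\min(1,P(x)/\tau)$. In the randomized variant we also
have $\mathbb{E}\,F_x\le\min(1,5(x+1)/\tau)$.

\emph{Part (b).} Let $X=\lfloor\frac1\eps\log(1+\tau)\rfloor$.
By~(\ref{eq:Z}), the terms of the sum in~(\ref{eq:layer}) with $x<X$ add up to
at most $Z(2^{\eps X}-1)/\tau\le Z$. The other terms add up to at most
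$(\Delta-X)^+$. If $\Delta\le X$, then
$\bar L_a\le u+\kappa+Z\le(1+\eps)\log(1/p)$ by~(\ref{eq:first}). Otherwise
$u+\Delta=b$, and
\begin{equation} \label{eq:second}
\bar L_a\le b+\kappa+Z+1-\frac1\eps\log(1+p\ell)\,.
\end{equation}
Since $\ell\ge M$, this proves (b).

\emph{Part (c).} Let $S=\sum_{x=0}^{\Delta-1}\min(1,5(x+1)/\tau)$, so that
$\mathbb{E}\,\bar L_a\le u+\kappa+S$. If $S\le\eps u/4$, then
$\mathbb{E}\,\bar L_a\le(1+\eps)\log(1/p)$ by~(\ref{eq:first}). Otherwise
$\Delta>0$ and
\[\frac{\eps u}4<S\le\frac{5\Delta^2}{\tau}\le\frac{5\lambda u\Delta}{\tau}\,.\]
Hence $X'=\lfloor\eps\tau/(20\lambda)\rfloor$ is at most $\Delta$. It is also at
most $\tau/10$, so each of the first $X'$ terms of $S$ is at most $1/2$. Thus
$S\le\Delta-X'/2$ and
\[\mathbb{E}\,\bar L_a\le b+\kappa+\frac12-\frac{\eps\ell}{40\lambda}\,p\,.\]
Applying~(\ref{eq:rare}) with $u_0$ in place of $u$ gives
$\eps2^{u_0}\ge40\lambda$. So $\eps\ell/(40\lambda)\ge M$ by~(\ref{eq:ell}),
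which proves (c).

\emph{Part (a).} We have shown that every character, frequent or not, satisfies
either $\bar L_a\le1+(1+\eps)\log(1/p_a)$ or~(\ref{eq:second}). The first bound
is at most $1+\lambda\log(1/p_a)$ because $1+\eps\le\lambda$. Because
$1/\eps\ge\lambda$, the second is at most
\[b+\kappa+Z+1-\lambda\log(p_a\ell)
=1+\lambda\log\frac1{p_a}+(b-\lambda u)+(\kappa+Z)\,.\]
Here $b-\lambda u\le-\lambda u_0$ by~(\ref{eq:ell}), and $\kappa+Z\le u_0$
by~(\ref{eq:rare}) with $u_0$ in place of $u$. So
$\bar L_a\le1+\lambda\log(1/p_a)$ in all cases, and
\[\sum_{i=1}^nL_i\le n+\lambda\sum_af_a\log\frac{n+\ell}{f_a}
=n+\lambda nH(s)+\lambda n\log\Bigl(1+\frac\ell n\Bigr)\,.\]
The last term is at most $\lambda\ell\log e=O(M)$.

The proofs of (a) and (b) apply to every string of $b$-bit characters, and a
permutation of the characters preserves their frequencies. So (a) and (b) hold
in the randomized variant for every $\alpha$; the header adds only $b=O(M)$
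bits.
\end{proof}

For part (a), the set-up time can be removed. We copy the first
$\lceil M/b\rceil$ characters to the output unchanged and do a constant amount of
set-up work for each. We then run the coder on the remaining suffix $s'$. This
costs $O(M)$ extra bits, and $|s'|H(s')\le nH(s)$. So (a) holds with $O(1)$
worst-case time per character from the first character on. In particular, the
total time is $O(n)$ for every $n$, which answers the question of~\cite{GKN09}.

We turn to lower bounds. The term $n$ in (a) cannot be replaced by $cn$ with
$c<1$, since every codeword has at least one bit and a unary string has entropy
$0$. The other bounds hold for a wider class of algorithms. A \emph{one-pass
encoder with $m$ bits of memory} reads its input from left to right, appends bits
to a write-only output, and keeps only an $m$-bit state between characters. It
may know $n$ and its position, and it may use random bits shared with the
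decoder, all free of charge. For each value of the random bits, distinct strings
of the same length must receive distinct encodings. The proof below follows the
substitution argument of Gagie and Manzini~\cite{GM07}.

\begin{theorem} \label{thm:lower}
Consider a one-pass encoder with $m$ bits of memory, where $m$ does not depend
on $n$. For all integers $d,k\ge1$ there is a string $w$ of length $d$ such that
the encoding of $w^k$ has expected length at least $k(d\log\sigma-2m-3)$.

If the expected length is at most $\lambda nH(s)+n+g$ for every $s$, where $g$
does not depend on $s$ or $n$, then $m=\Omega(M)$ and $g=\Omega(M)$ as
$\sigma\to\infty$.
\end{theorem}
\begin{proof}
Fewer than $2^j$ bit strings have length less than $j$. So $N$ distinct bit
strings have average length at least
\begin{equation} \label{eq:count}
\sum_{j=1}^{\lfloor\log N\rfloor}(1-2^j/N)\ge\log N-3\,.
\end{equation}
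Fix the random bits and an index $j\le k$. For each $w$ of length $d$, run the
encoder on $w^k$. Concatenate its state before the $j$th copy of $w$, its state
after that copy, and the bits it writes while reading that copy. If $w\ne w'$
gave the same result, then $w^k$ and $w^{j-1}w'w^{k-j}$ would have the same
encoding. So the $\sigma^d$ results are distinct. By~(\ref{eq:count}), on average
over $w$ at least $d\log\sigma-2m-3$ bits are written during the $j$th copy.
Summing over $j$ and averaging over the random bits proves the first claim.

Now let $\sigma\ge4$ and $d=\lfloor(\sigma/4)^{1/\lambda}\rfloor$. Since
$H(w^k)\le\log d$, the assumed guarantee for $w^k$ is at most
$kd(\log\sigma-1)+g$. Letting $k\to\infty$ gives $2m+3\ge d$. For $k=1$,
applying~(\ref{eq:count}) to the complete encodings gives
$d\log\sigma-3\le d(\log\sigma-1)+g$. Hence $g\ge d-3$.
\end{proof}

The first claim also shows that the saving $Mp_a$ in part (c) has the right
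order when $1+\eps<\lambda$. Suppose a coder with $O(M)$ bits of memory
satisfies (c) with $Mp_a$ replaced by $\psi(Mp_a)$, where $\psi$ is
nondecreasing. Let $1\le t=o(\log\sigma)$ and $d=\lfloor M/(2t)\rfloor$, and take
$k\ge\ell$. Every character of $w^k$ has $p_a\ge1/(2d)\ge t/M$. Yet for some $w$
the coder needs $\log\sigma-O(t)$ bits per character in expectation. For large
$\sigma$ this exceeds $1+(1+\eps)\log M$, which bounds the first term of the
maximum. Therefore $\psi(t)=O(t)$.

\section{Summary}

For every constant $\lambda>1$, a deterministic adaptive prefix coder can
achieve length $\lambda nH+n+O(\sigma^{1/\lambda})$ with $O(\sigma^{1/\lambda})$
bits of memory and constant worst-case time per character. The term $n$ is
optimal, and the memory and the last term are optimal up to constant factors.
The same coder pays a factor of only $1+\eps$ on all but the rare characters.
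After a random permutation of the alphabet, its expected saving on a rare
character is linear in that character's frequency. We do not know whether a
deterministic coder can achieve this linear saving in constant time and the same
memory.

\end{document}
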